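# Weighted First-Order Model Counting in Two-Variable Logic with Counting Quantifiers: A Short Proof of the Bound to Beat

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the time complexity of weighted first-order model counting (WFOMC) in two-variable logic with counting quantifiers, for a fixed sentence, fixed weights and unit-cost arithmetic. Tóth and Kuželka bounded it by a polynomial in the domain size whose degree is quadratic in each counting parameter. We give a short, self-contained proof of their theorem. First, we use the inclusion–exclusion formula for surjections to turn every counting condition into a change of weights. Second, we evaluate the result by the usual sum over cells. The argument needs neither a logical encoding of the counting quantifiers nor a dynamic program. For a sentence in their normal form, with counting parameters $k_1,\dots,k_m$, with $p$ valid cells over its whole vocabulary, and with cardinality constraints on at most binary predicates, it gives the sharper bound $O(n^{2+p\prod_i(k_i+2)})$.

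## 1 Introduction

Weighted first-order model counting (WFOMC) asks for the total weight of the models of a sentence on a domain of size $n$. It was introduced for lifted probabilistic inference [Van den Broeck et al., 2011], and it also captures many enumeration problems, such as counting regular graphs.

For a fixed sentence, the problem is solvable in time polynomial in $n$ in the two-variable fragment $\mathbf{FO}^2$ [Van den Broeck, 2011; Van den Broeck et al., 2014]. The same holds for $\mathbf{C}^2$, its extension by counting quantifiers $\exists^{=k}$ [Kuželka, 2021]. Tóth and Kuželka [2024] studied the degree of the polynomial. By refining a chain of logical encodings, they lowered its dependence on $k$ from exponential to quadratic. Sun et al. [2026] then obtained a linear dependence by dynamic programming, and another dynamic program with that property appears in Zou et al. [2026].

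In this paper, we derive the theorem of Tóth and Kuželka from one elementary identity. The condition "$a$ has exactly $k$ successors" is a function of the number $d$ of successors of $a$. We write this function as a limit of sums of $k+1$ terms of the form $\lambda u^d$. A factor $u^d$ merely multiplies the weight of every edge leaving $a$ by $u$, so each term removes the condition altogether. What remains is an ordinary count without counting quantifiers, and interpolation recovers the limit exactly. The degree we obtain is also linear in each counting parameter.

Section 2 fixes the notation and states the theorem. Section 3 presents the identity and an example, and Section 4 completes the proof. We compare the argument with earlier ones in Section 5 and conclude in Section 6.

## 2 Background

We write $[n]=\{1,\dots,n\}$ and use the convention $0^0=1$. As in Tóth and Kuželka [2024], an arithmetic operation takes unit time, and hidden constants may depend on the sentence. Bit complexity is treated in the appendix.

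### 2.1 First-Order Logic

Sentences use the variables $x,y$ and contain no constants or function symbols. The domain is $[n]$ with $n\ge1$, and the vocabulary consists of the predicates in the sentence. We take all arities to be positive, since the truth values of nullary predicates can be fixed in constantly many ways.

A *world* $\omega$ is a set of ground atoms, namely the true ones. The formula $\exists^{=k}y\;\theta$ says that exactly $k$ elements $y$ satisfy $\theta$. A *cardinality constraint* $|Q|=l$ says that the number $|Q|$ of true atoms with predicate $Q$ equals $l$.

### 2.2 Weighted First-Order Model Counting

**Definition 1 (WFOMC).** Let $w$ and $\overline w$ assign real weights, possibly negative, to the predicates. An atom with predicate $P$ weighs $w(P)$ when true and $\overline w(P)$ when false. The weight $W(\omega)$ of a world is the product of the weights of all ground atoms, and
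$$\mathrm{WFOMC}(\varphi,n,w,\overline w)=\sum_{\omega\models\varphi}W(\omega).$$

**Definition 2 (Valid cell).** A *cell* of a quantifier-free formula $\psi(x,y)$ assigns a truth value to $P(x,\dots,x)$ for each predicate $P$ of $\psi$. It is *valid* if it makes $\psi(x,x)$ true.

In a model of $\forall x\forall y\;\psi$, each element realizes exactly one cell, and that cell is valid. We assume that a valid cell exists, as otherwise the count is zero.

### 2.3 The Bound to Prove

We consider sentences of the form
$$\varphi=\underbrace{\forall x\forall y\;\psi(x,y)\wedge\bigwedge_{h=1}^{s}\big(|Q_h|=l_h\big)}_{\Gamma}\;\wedge\;\bigwedge_{i=1}^{m}\forall x\,\big(P_i(x)\Leftrightarrow\exists^{=k_i}y\;R_i(x,y)\big),\tag{1}$$
where $\psi$ is quantifier-free and the $Q_h$ are predicates of $\psi$. This is the normal form of Tóth and Kuželka, with $\Gamma$ in the universally quantified form for which its cells are defined.

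Standard renaming brings every $\mathbf{C}^2$ sentence to this form. Write $\exists y\;\theta$ as $\neg\exists^{=0}y\;\theta$ and $\forall y\;\theta$ as $\exists^{=0}y\;\neg\theta$, and do the same for $x$. Take an innermost quantified subformula, say $\exists^{=k}y\;\theta(x,y)$, and replace it by $P(x)$. Record the definitions
$$\forall x\forall y\,\big(R(x,y)\Leftrightarrow\theta(x,y)\big),\qquad\forall x\,\big(P(x)\Leftrightarrow\exists^{=k}y\;R(x,y)\big),$$
where $P$ and $R$ are fresh predicates with all weights equal to $1$. Once the original sentence has no quantifiers left, close it universally and conjoin the definitions. Each original model extends uniquely to a model of the result, with the same weight.

**Theorem 1** [Tóth and Kuželka, 2024, Theorem 3]. *Let $\varphi$ be a fixed sentence of the form (1), and let $\psi$ have $p$ valid cells. For fixed weights, $\mathrm{WFOMC}(\varphi,n,w,\overline w)$ can be computed in time*
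$$O\!\left(n^{\alpha'}\cdot n^{1+p\prod_{i=1}^m\beta\,\gamma'(k_i)}\right),$$
*where $\alpha'$ and $\beta$ are independent of $n$ and of the $k_i$, and $\gamma'(k)=O(k^2+2k+1)$.*

We will prove it with the explicit values that appear in their analysis:
$$\alpha'=3m+s+\sum_{h=1}^s\mathrm{arity}(Q_h),\qquad\beta=8,\qquad\gamma'(k)=(k+1)^2.$$

## 3 Turning Counting into Weights

### 3.1 The Identity

For integers $k,d\ge0$ and an indeterminate $t$, define
$$\delta_k(d)=\sum_{j=0}^{k}\lambda_{k,j}\,(jt)^d,\qquad\text{where}\quad\lambda_{k,j}=\frac{(-1)^{k-j}}{j!\,(k-j)!\;t^k}.\tag{2}$$

**Lemma 1.**

*(a) The expression $\delta_k(d)$ is a polynomial in $t$ of degree at most $d$. Its value at $t=0$ is $1$ if $d=k$, and $0$ otherwise.*

*(b) Every polynomial $f$ of degree at most $D$ satisfies $f(0)=\sum_{t=1}^{D+1}(-1)^{t-1}\binom{D+1}{t}f(t)$.*

*Proof.* By inclusion–exclusion,
$$\sigma(d,k)=\sum_{j=0}^k(-1)^{k-j}\binom kj j^d$$
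counts the surjections from $[d]$ onto $[k]$. It is therefore $0$ for $d<k$ and $k!$ for $d=k$. Since $\delta_k(d)=\sigma(d,k)\,t^{d-k}/k!$, part (a) follows. For $f(t)=t^d$ with $d\le D$, part (b) is the equation $\sigma(d,D+1)=0$. The general case follows by linearity. ∎

At $t=0$, then, $\delta_k(d)$ tests whether $d=k$, and $1-\delta_k(d)$ tests whether $d\ne k$. At any fixed $t\neq0$, Equation (2) writes the former as a sum of $k+1$ *terms* of the form $\lambda u^d$, with $\lambda$ and $u$ independent of $d$. The latter is a sum of $k+2$ such terms, because $1=1\cdot1^d$.

### 3.2 A Worked Example on Regular Graphs

Let $G$ range over all simple graphs on $[n]$, and put
$$F(t)=\sum_G\prod_{a\in[n]}\delta_k(\deg_G a).$$
By Lemma 1(a), $F(0)$ is the number of $k$-regular graphs. To expand the product, each vertex $a$ chooses a term of (2), that is, a color $j_a\in\{0,\dots,k\}$. Given the colors, an edge $\{a,b\}$ contributes $(j_at)(j_bt)$, regardless of the other edges. Hence
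$$F(t)=\sum_{j_1,\dots,j_n}\;\prod_a\lambda_{k,j_a}\prod_{a<b}\big(1+j_aj_bt^2\big).$$
A summand depends only on how many vertices have each color, so $F(t)$ can be evaluated in polynomial time for $t\ne0$. Lemma 1(b) then gives $F(0)$.

For $k=1$ and $n=4$, grouping by the number $e$ of vertices of color $1$ yields
$$F(t)=t^{-4}\sum_{e=0}^4(-1)^{e}\binom4e(1+t^2)^{\binom e2}=3+16t^2+15t^4+6t^6+t^8.$$
The constant term counts the three perfect matchings on four vertices.

## 4 Deriving the Upper Bound

The general case is the same computation, except that a color also records a cell.

### 4.1 Colored Cells

Suppose that each *color* $c\in[q]$ comes with a valid cell of $\psi$, a number $\mu_c$, and a weight function $w_c$ on predicates. A model $\omega$ of $\forall x\forall y\;\psi$ *fits* a coloring $\chi:[n]\to[q]$ if each element realizes the cell of its color. Define $W_\chi(\omega)$ like $W(\omega)$, except that a true atom with predicate $P$ and first argument $a$ weighs $w_{\chi(a)}(P)$.

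The next lemma is the cell formula of Beame et al. [2015], with colors in place of cells.

**Lemma 2.** *For fixed $\psi$ and $q$, the sum*
$$Z=\sum_{\chi:[n]\to[q]}\;\sum_{\omega\text{ fits }\chi}W_\chi(\omega)\prod_{a\in[n]}\mu_{\chi(a)}$$
*can be computed in time $O(n^q)$.*

*Proof.* Fix $\chi$, and group the ground atoms by the set of elements they mention.

The atoms mentioning only $a$ are determined by the color $c$ of $a$, and they satisfy $\psi(a,a)$. Let $v_c$ be their weight times $\mu_c$.

The atoms mentioning exactly two elements $a,b$ are constrained only by $\psi(a,b)\wedge\psi(b,a)$, and all other atoms of this formula are already determined. The total weight of the assignments that satisfy it is a number $r_{cc'}=r_{c'c}$ depending only on the colors $c,c'$ of $a,b$.

Atoms mentioning three or more elements, if there are any, are unconstrained. For a predicate $P$ of arity $\rho\ge3$, there are $N=n^{\rho-1}-1-(n-1)(2^{\rho-1}-1)$ of them with a given first argument. We sum them out by multiplying $v_c$ by $(w_c(P)+\overline w(P))^N$.

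The choices for different pairs are independent. Writing $n_c$ for the number of elements of color $c$, we obtain
$$Z=\sum_\chi\prod_a v_{\chi(a)}\prod_{a<b}r_{\chi(a)\chi(b)}=\sum_{n_1+\dots+n_q=n}\binom{n}{n_1,\dots,n_q}\prod_c v_c^{\,n_c}\,r_{cc}^{\binom{n_c}2}\prod_{c<c'}r_{cc'}^{\,n_cn_{c'}}.$$
There are $O(n^{q-1})$ summands, and each takes time $O(n)$ using repeated squaring. ∎

### 4.2 The Upper Bound

**Theorem 2.** *Let $\varphi$ be a fixed sentence of the form (1), all of whose predicates occur in $\psi$, and let $\psi$ have $p$ valid cells. Put*
$$q=p\prod_{i=1}^m(k_i+2),\qquad D=mn^2+\sum_{h=1}^s n^{\mathrm{arity}(Q_h)}.$$
*For fixed weights, $\mathrm{WFOMC}(\varphi,n,w,\overline w)$ can be computed in time $O((D+1)\,n^q)$. If the $Q_h$ are at most binary, this is $O(n^{q+2})$.*

*Proof.* For a cell $C$, let $g_{C,i}=\delta_{k_i}$ if $C$ makes $P_i(x)$ true, and let $g_{C,i}=1-\delta_{k_i}$ otherwise. In a given world, let $C(a)$ be the cell of $a$, and let $d_i(a)$ be the number of true atoms $R_i(a,b)$ with $b\in[n]$. Define
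$$F(t)=\sum_{\omega\,\models\,\forall x\forall y\,\psi}W(\omega)\;\prod_{h=1}^s\delta_{l_h}(|Q_h|)\;\prod_{a\in[n]}\prod_{i=1}^m g_{C(a),i}\big(d_i(a)\big).\tag{3}$$
By Lemma 1(a), $F$ is a polynomial of degree at most $D$. At $t=0$, the factors after $W(\omega)$ are the indicators of the remaining conditions in (1), so
$$F(0)=\mathrm{WFOMC}(\varphi,n,w,\overline w).$$
By Lemma 1(b), it suffices to evaluate $F$ at each $t\in[D+1]$ in time $O(n^q)$. Fix such a $t$.

First, expand the product over $h$ into terms. A factor $u^{|Q_h|}$ is absorbed by multiplying $w(Q_h)$ by $u$. Thus $F(t)$ is a linear combination of $L=\prod_h(l_h+1)$ sums, each of the form (3) with no product over $h$ and with some new weight function $w'$ in place of $w$. The number $L$ is a constant.

Second, take one of these sums and expand the product over $a$ and $i$. Let a color $c$ consist of a valid cell $C$ together with one term $\lambda_iu_i^{\,d}$ of $g_{C,i}$ for each $i$. There are at most $q$ colors, and the summands of the expansion for $\omega$ correspond to the colorings that $\omega$ fits. Put $\mu_c=\prod_i\lambda_i$, and obtain $w_c$ from $w'$ by multiplying the weight of $R_i$ by $u_i$, for each $i$ in turn. This absorbs the factors $u_i^{\,d_i(a)}$, because $d_i(a)$ counts the true $R_i$-atoms with first argument $a$. The sum is therefore exactly the $Z$ of Lemma 2, which takes time $O(n^q)$. ∎

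*Proof of Theorem 1.* If some $P_i$ or $R_i$ does not occur in $\psi$, conjoin a tautology that mentions it. Afterwards there are at most $4^mp$ valid cells, so Theorem 2 applies with
$$q\le p\prod_{i=1}^m4(k_i+2)\le p\prod_{i=1}^m8(k_i+1)^2.$$
Since $D+1=O(n^{\alpha'})$, the bound follows. ∎

### 4.3 Remarks on the Statement

*Constraints that grow with the domain.* Applications often use constraints such as $|Q|=n$. If the $l_h$ depend on $n$, we may assume $l_h\le n^{\mathrm{arity}(Q_h)}$, since otherwise the count is zero. The same proof then gives time $O(L\,(D+1)\,n^q)$ with $L=O(n^{\sum_h\mathrm{arity}(Q_h)})$. For at most binary $Q_h$, we have $D+1=O(n^{3m+s+1})$, so the bound of Theorem 1 holds with the same constants.

*Existential quantifiers in $\Gamma$.* Since negative weights are allowed, Theorem 2 applies to a Skolemized $\Gamma$ as it stands. Skolemization is not needed, however. Applying the renaming of Section 2.3 to the $\mathbf{FO}^2$ part of $\Gamma$ adds only conjuncts with $k=0$. The resulting $q$ is at most $\prod_i4(k_i+2)$ times a constant depending on $\Gamma$ alone.

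## 5 Related Work

The closest work is Tóth and Kuželka [2024], which builds on Kuželka [2021]. Their encoding distributes the successors of an element among $k$ fresh binary predicates, Skolemizes the requirement that each predicate is used, and merges equivalent Skolem assignments using binomial weights. In arithmetic terms, this is the surjection formula in the proof of Lemma 1, and our argument grew out of that reading.

The difference lies in the parameter $t$. Their encoding excludes surplus successors by a global constraint $|R|=kn$, which requires every element to have $k$ successors. Further reductions must therefore eliminate negated quantifiers and pad the relation at elements that are exempt. In (2), surplus successors are excluded one element at a time, so negation is just $1-\delta_k$ and no padding is needed. The fresh binary predicates disappear as well. Their reflexive atoms were responsible for the second factor $k+1$ in $\gamma'$. Malhotra and Serafini [2022] give a closed formula for $\mathbf{C}^2$, but it also uses such predicates and has exponentially many cells in $k$.

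A degree linear in the counting parameters was first obtained by Sun et al. [2026], who also treat modulo counting. Their algorithm grows the domain one element at a time while tracking how many witnesses each element has. Zou et al. [2026] decide one pair at a time and maintain configurations of residual counts for processed and pending elements. For the form (1), with unary counting constraints in place of cardinality constraints, they obtain time $O(n^{2q'})$ with $q'\le p\prod_i(2k_i+4)$. Both approaches must define a space of summaries of partial models, specify its transitions, and show that the summaries retain enough information. The proof above never considers a partial model. It only expands the product in (3).

Our tools are classical. For $k=0$, the function $1-\delta_0(d)=1^d-0^d$ is the cancellation behind the Skolemization of Van den Broeck et al. [2014]. Kuželka [2021] handles cardinality constraints by varying weights and interpolating. Recovering an exact value from a family of approximate formulas by interpolation is familiar from Bini's [1980] work on matrix multiplication. Finally, McKay [1983], following Liskovets, counted regular graphs with vertex-by-vertex sums over roots of unity, which resemble the sum in Section 3.2.

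## 6 Conclusion

We have proved the bound of Tóth and Kuželka from the surjection formula and the sum over cells. In the normal form (1), with all predicates counted in the cells, a quantifier $\exists^{=k}$ splits each cell into at most $k+2$ colors. Our claims concern the worst-case bound and its proof, and we have not measured running times.

For fixed $k$, the numbers of $k$-regular graphs satisfy a linear recurrence with polynomial coefficients [Gessel, 1990], so in that special case the degree need not grow with $k$ at all. We leave open whether the same is true throughout $\mathbf{C}^2$.

## Appendix A: Bit Complexity

Suppose that the sentence is fixed, the predicates are at most binary, and the weights are rational. Multiplying all weights by a common denominator scales the count by a known factor, so we may assume that they are integers.

For $t\le D+1=O(n^2)$, multiply each factor $\delta_k$ or $1-\delta_k$ in (3) by $k!\,t^k$. All the numbers $v_c$ and $r_{cc'}$ then become integers with $O(\log n)$ bits, and each summand in Lemma 2 has $O(n^2\log n)$ bits. One exact division recovers $F(t)$, which is an integer because $k!$ divides $\sigma(d,k)$. The binomial coefficients in Lemma 1(b) have $O(n^2)$ bits.

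Thus all intermediate values have $O(n^2\log n)$ bits. Counting bit operations raises the degree of the running time by at most an absolute constant.
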